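# Optimal Analog to Digital Converters with Look-Ahead: An Arithmetic Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much look-ahead and private randomness improve the worst-case performance of a high-order Analog to Digital Converter (ADC). The quantizer is uniform with step $\delta$ and has enough levels not to saturate. The shaping filter is a cascade of $m$ copies of a fixed rational minimum-phase section with leading coefficient one. For the mean-square criterion, the optimal deterministic causal ADC is known to have error $\delta^2/4$. If the section has an integer impulse response, neither look-ahead nor randomness improves on this. For every other section, as $m\to\infty$ along a set of density one, the optimal error with finite look-ahead tends to the Shannon bound $\delta^2/(2\pi e)$. The optimal error of randomized causal converters, for inputs independent of their randomness, tends likewise to $\delta^2/12$. The same dichotomy holds for a general class of cost functions.

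## I. INTRODUCTION AND MOTIVATION

A Delta-Sigma Modulator (DSM) chooses its output so that the conversion error is small after filtering. Osqui, Megretski and Roozbehani [1], [2] asked how small this filtered error can be for the worst bounded input. Osqui and Megretski [3] answered the question for deterministic causal converters with a minimum-phase filter and a sufficiently wide uniform quantizer. The greedy law is optimal, and its mean-square error is $\delta^2/4$.

Information theory imposes only the smaller limit $\delta^2/(2\pi e)$. The gap is 6.3 dB, slightly more than one bit per sample. A natural way to reduce it is to let the converter see some future samples. Multistep and trellis converters do this [4], [5], but we know of no result that determines their worst-case limit.

The Shannon bound can be approached by vector quantizers built from Rogers' covering lattices [6]. In the stochastic theory of DSMs, the rate-distortion limit is reached with interleaving and vector quantization, while the scalar implementation in [7] pays an excess rate. An ADC in the sense of [3] cannot choose its lattice: the filter and the quantizer determine it. These are the Toeplitz lattices of the signal codes of Shalvi, Sommer and Feder [8], who gave numerical evidence that filters of the form $(1-z_0z^{-1})^m$ produce good lattices.

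We show that an ordinary uniform quantizer with look-ahead approaches the Shannon bound, uniformly over all inputs, for almost all large orders $m$. The only exceptional sections are those with integer impulse response. For example, look-ahead is useless for a cascade of ideal integrators $1/(1-z^{-1})$. For leaky integrators $1/(1-az^{-1})$, with any fixed $0<a<1$, it recovers the whole 6.3 dB in the limit. Randomization alone recovers a factor of three and attains the value $\delta^2/12$ predicted by the additive noise model. By comparison, the standard non-subtractive triangular dither gives $\delta^2/4$ [9].

The upper bounds concern non-saturating quantizers, as in [3]. We do not estimate how much look-ahead is needed.

### Notation and Terminology

- $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(x)=e^{2\pi ix}$.
- Sequences are identified with power series in $\zeta=z^{-1}$, so products are convolutions. We write $x_{<n}=(x_0,\dots,x_{n-1})$, and $x_I$ for the restriction of $x$ to an interval $I$.
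- $h$, $\mathsf H$ and $\mathrm{KL}$ denote differential, discrete and relative entropy, in nats.
- Densities of sets of integers are natural densities.

## II. PROBLEM FORMULATION

We use the setup of [3], with a larger class of converters.

### A. Analog to Digital Converters

An ADC $\Psi$ maps inputs $r[n]\in[-1,1]$, $n\ge0$, to outputs $u[n]$ in a finite set $U$. The uniform alphabet is
$$U_M=\{k\delta:\ k\in\mathbb Z,\ |k|\le M\},\qquad 0<\delta\le2 .$$
The ADC has *look-ahead* $d$ if $u[n]$ depends only on $r[0],\dots,r[n+d]$. It is *causal* if $d=0$. A *randomized* ADC also uses private random variables, on which the input does not depend. Nothing is subtracted from its output.

### B. Shaping Filters and Average Intensity

Let $g$ be a real rational function with $g(0)=1$. This is the normalization $CB=1$ in the notation of [3]. The shaping filter of order $m$ is
$$G_m(z)=z^{-1}g(z^{-1})^m .$$
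Its response to the error, advanced by one step, is $w=g^m(r-u)$.

We call $g$ *integral* if $g\in\mathbb Z[[\zeta]]$. We call it *minimum phase* if it has no zeros in $|\zeta|\le1$, in which case $\|g^{-m}\|_1<\infty$. The poles are unrestricted.

The cost $\phi$ is even, continuous and strictly increasing on $[0,\infty)$. We assume $\phi(0)=0$ and $\int e^{-\beta\phi}<\infty$ for all $\beta>0$. Every $\phi(q)=|q|^p$ with $p>0$ qualifies.

### C. ADC Performance Measure

The performance of $\Psi$ is
$$\mathcal J_m(\Psi)=\sup_r\ \mathbb E\,\limsup_{N\to\infty}\frac1N\sum_{n<N}\phi(w[n]),$$
where the expectation is over the randomness of $\Psi$, if any.

### D. ADC Optimization

Let $\gamma_m^{\rm la}$ be the infimum of $\mathcal J_m$ over all $M$ and all deterministic ADCs with alphabet $U_M$ and finite look-ahead. Let $\gamma_m^{\rm rand}$ be the corresponding infimum over randomized causal ADCs.

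Let $D_S(\delta)$ be the mean of $\phi$ under the density proportional to $e^{-\beta\phi}$, with $\beta$ chosen so that its entropy is $\log\delta$. Let $D_U(\delta)$ be the mean of $\phi$ on $[-\delta/2,\delta/2]$.

| Cost | Greedy value $\phi(\delta/2)$ | $D_U(\delta)$ | $D_S(\delta)$ |
|---|---|---|---|
| $q^2$ | $\delta^2/4$ | $\delta^2/12$ | $\delta^2/(2\pi e)$ |
| $\lvert q\rvert$ | $\delta/2$ | $\delta/4$ | $\delta/(2e)$ |

## III. OUR APPROACH

Take $\delta=1$ and $\nu=g^{-m}$. The converter must find a small $w$ with $\nu w\equiv r\pmod1$. The difficulty of this task does not change when $\nu$ is multiplied by an integer series with constant term one. Filters modulo such series form a compact group, with the coordinates familiar from big Witt vectors. The powers $g^{-m}$ equidistribute in a closed subgroup, so we may study a random element of that subgroup.

This random filter may be very far from having independent coefficients, as the Toeplitz ensembles of coding theory do [10]. New randomness may enter only at a set of lags of density zero. The proof has three steps.

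1. An arithmetic lemma shows that every non-integral rational $g$ supplies enough such lags.
2. The predictability of filtered noise modulo one is monotone in time. We show that it drops at each such lag unless it is already near zero. This gives the Shannon bound for uniformly random inputs. The argument is in the spirit of channel polarization [11].
3. We pass to worst-case inputs. After a small dither, any input has a bounded entropy deficit per sample. The converter occasionally tosses a coin between two trajectories. Keeping both trajectories unfavorable consumes part of the deficit at every time scale, and this cannot continue over many scales.

## IV. MAIN RESULT

Define the *block-greedy* ADC $\widehat\Psi_K$ as follows. On each successive block $I$ of $K$ samples, it chooses $u_I\in U_M^K$ to minimize $\sum_{n\in I}\phi(w[n])$, given the earlier outputs. Its look-ahead is $K-1$, and $\widehat\Psi_1$ is the converter of [3].

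**Theorem 1.** *The following hold for every $g$ and $m$. Parts (a) and (c) allow randomness and unlimited look-ahead.*

*(a) Every ADC with alphabet $U_M$ has $\mathcal J_m\ge D_S(\delta)$. Every ADC with an arbitrary finite alphabet $U$ has $\mathcal J_m\ge D_S(2/|U|)$.*

*(b) Every randomized causal ADC with alphabet $U_M$ has $\mathcal J_m\ge D_U(\delta)$.*

*(c) If $g$ is integral, every ADC with alphabet $U_M$ has $\mathcal J_m\ge\phi(\delta/2)$.*

These bounds are elementary. The main result is that the obstruction in (c) is the only one.

**Theorem 2.** *Let $g$ be rational, minimum phase and not integral. For every $\varepsilon>0$ there are $K$, $W$ and a set $\mathcal M$ of orders, of lower density at least $1-\varepsilon$, with the following property. If $m\in\mathcal M$ and*
$$M\delta\ge1+W\|g^{-m}\|_1, \tag{1}$$
*then:*

*(a) $\mathcal J_m(\widehat\Psi_K)\le D_S(\delta)+\varepsilon$;*

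*(b) some randomized causal ADC with alphabet $U_M$ has $\mathcal J_m\le D_U(\delta)+\varepsilon$.*

*Consequently, as $m\to\infty$ along a set of density one,*
$$\gamma_m^{\rm la}\to D_S(\delta),\qquad \gamma_m^{\rm rand}\to D_U(\delta).$$

*Proof.* Both theorems are proved in the Appendix.

**Remark 1.** The resonator $g=1/(1-2\cos\omega_0\,\zeta+\zeta^2)$, with $0\le\omega_0\le\pi$, is integral exactly when $\omega_0\in\{0,\pi/3,\pi/2,2\pi/3,\pi\}$. At these five center frequencies look-ahead gains nothing. Theorem 2 applies at all others.

**Remark 2.** Let $\phi=|q|^p$, take $K,W,\mathcal M$ for $\delta=1$, and fix $m\in\mathcal M$. The construction scales with $\delta$, so for large $M$ we may use $\delta=1/(M-W\|g^{-m}\|_1)$. As $M\to\infty$, the performance is within a factor $1+\varepsilon/D_S(1)+o(1)$ of $D_S(2/|U_M|)$. At high resolution, therefore, no nonuniform alphabet of the same size does appreciably better.

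**Remark 3.** For $\phi=q^2$ and $\delta=1$, the proof shows that the $K\times K$ triangular Toeplitz matrix of $g^m$, for $m\in\mathcal M$, generates a lattice of determinant one and squared covering radius at most $K(1/(2\pi e)+\varepsilon)$. This applies, for instance, to $g=1-\zeta/2$.

## V. CONCLUSION

For cascades of a rational minimum-phase section and a non-saturating uniform quantizer, there are two possibilities. If the section is integral, the greedy law is optimal even among noncausal and randomized converters. Otherwise, for almost all large orders, randomization approaches the additive-noise value and look-ahead approaches the Shannon bound. We leave open whether $\gamma_m^{\rm la}$ converges along all orders, and how $K$ depends on $\varepsilon$.

## VI. APPENDIX

### A. Proof of Theorem 1

By the definition of $D_S$, we have $\log\int e^{-\beta\phi}=\log\delta-\beta D_S(\delta)$. Markov's inequality gives
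$$\operatorname{vol}\Big\{w\in\mathbb R^N:\sum_j\phi(w_j)\le ND\Big\}\le\delta^Ne^{-\beta N(D_S(\delta)-D)}. \tag{2}$$

(a) Let $r$ be i.i.d. uniform on $[-\delta/2,\delta/2]$, and let $D<D_S(\delta)$. Multiplication by $g^m$ preserves volume on $\mathbb R^N$. By (2), the probability that *some* $u\in\delta\mathbb Z^N$ has total cost at most $ND$ decays exponentially in $N$. The Borel–Cantelli lemma gives an input for which every output sequence has average cost at least $D$. For general $U$, take $r$ uniform on $[-1,1]$, apply (2) with $\delta=2/|U|$, and sum over the $|U|^N$ outputs.

(b) For the first of these random inputs and a causal ADC, $w[n]\bmod\delta$ is uniform given the past. Also $\phi(w[n])\ge\phi(\operatorname{dist}(w[n],\delta\mathbb Z))$. The strong law and Fubini's theorem give the claim.

(c) Choose $r[n]\in[-\delta/2,\delta/2]$ recursively so that $(g^mr)[n]\equiv\delta/2\pmod\delta$. Since $g^mu$ takes values in $\delta\mathbb Z$, we have $|w[n]|\ge\delta/2$ for every output. ∎

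### B. The group of filters

From now on $g$ is rational and not integral. By rescaling we take $\delta=1$; the size of the input plays no role until Part F.

Every real series $\nu$ with $\nu_0=1$ has a unique expansion
$$\nu=\prod_{k\ge1}(1-\zeta^k)^{e_k(\nu)},\qquad e_k(\nu)\in\mathbb R .$$
The series has integer coefficients if and only if all the exponents are integers. Thus the multiplicative group of these series, modulo the integer ones, is $\mathbb T^{\mathbb N}$.

Each class has a unique *reduced* representative, with $\nu_k\in[0,1)$ for $k\ge1$. Its coefficients $\nu_{<n}$ and the exponents $e_1(\nu),\dots,e_{n-1}(\nu)$ modulo one determine each other. All these facts follow by induction on the degree.

Let $H$ be the closed subgroup generated by the class of $1/g$. Let $H_n\subset H$ consist of the classes whose first $n-1$ exponents vanish. A *Haar filter* is the reduced representative of a Haar-distributed element of $H$.

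Write $e_k=e_k(1/g)$. For $y\in\mathbb Z^L$, define
$$\Gamma_n=\mathbb Z+\sum_{k<n}\mathbb Ze_k,\qquad A(y)=\Big\{n\ge1:\ \sum_{i<L}y_ie_{n+i}\notin\Gamma_n\Big\}.$$
Call $y$ *thick* if, for some $c>0$, we have $|A(y)\cap[1,x]|\ge cx/\log x$ for all large $x$.

**Lemma 1.** *Let $n\ge L$ and $\theta\in H_n$. For reduced $\nu$, let $\nu^\theta$ be the reduced representative of $\nu\theta$. Then*
$$\nu^\theta\equiv\nu\,(1-\zeta^nt)\pmod{\zeta^{n+L}} \tag{3}$$
*for a real polynomial $t=\sum_{i<L}t_i\zeta^i$ with $t_i\equiv e_{n+i}(\theta)\pmod1$. If $n\in A(y)$, then $\theta$ can be chosen, independently of $\nu$, so that $|1-\chi(y\cdot t)|\ge1$.*

*Proof.* The series $\nu^\theta$ and $\nu$ agree below degree $n$. Their quotient is therefore $\prod_{i\ge0}(1-\zeta^{n+i})^{t_i}$ with $t_i\equiv e_{n+i}(\theta)$. This gives (3).

Suppose that the character $\theta\mapsto\chi(y\cdot t)$ is trivial on $H_n$. Then it factors through the projection of $H$ to $\mathbb T^{n-1}$, and extends to a character of $\mathbb T^{n-1}$. Evaluating at $1/g$ gives $\sum y_ie_{n+i}\in\Gamma_n$. So the character is nontrivial when $n\in A(y)$, and a nontrivial character takes a value at distance at least one from $1$. ∎

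If $\nu$ is a Haar filter, then so is $\nu^\theta$.

### C. The arithmetic step

**Lemma 2.** *For every $Q$ there is $J$ such that every integer vector $(y_0,\dots,y_i)$ with $i\ge J$ and $0<|y_i|\le Q$ is thick.*

*Proof.* Write $1/g=\prod_\alpha(1-\alpha\zeta)^{n_\alpha}$, with distinct $\alpha\ne0$ and nonzero integers $n_\alpha$. Put $s_k=\sum n_\alpha\alpha^k$. Taking logarithms and applying Möbius inversion gives
$$ke_k=\sum_{d\mid k}\mu(k/d)s_d. \tag{4}$$
In the first two cases below we find, for all large $x$, at least $cx/\log x$ indices $k\le x$ such that $je_k\notin\Gamma_k$ for $0<|j|\le Q$. This proves the lemma with $J=0$, because $n\notin A(y)$ implies $y_ie_{n+i}\in\Gamma_{n+i}$.

*Case 1: some $\alpha$ is transcendental.* Extend the degree absolute value of $\mathbb Q(\alpha)$ to the field generated by all the roots. It is non-archimedean and trivial on $\mathbb Q$, and $R=\max|\alpha|>1$.

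By (4), $|e_k|\le R^k$ and $|e_k-s_k|\le R^{k/2}$. If there are $l$ roots, inverting a Vandermonde matrix gives $\max_{i<l}|s_{k+i}|\ge cR^k$. Hence $\max_{j\le k}|e_j|$ lies between $c'R^k$ and $R^k$ for large $k$. This maximum therefore increases strictly at a set of indices with bounded gaps. At each large such index, every nonzero multiple of $e_k$ has larger absolute value than every element of $\Gamma_k$.

*Case 2: all $\alpha$ are algebraic integers.* If all $s_k$ were rational, the coefficients of $g$ would be rational algebraic integers, and $g$ would be integral. Let $d$ be minimal with $s_d\notin\mathbb Q$. Choose an automorphism $\tau$ of the Galois closure with $\tau s_d\ne s_d$.

Let $\ell$ be a large unramified prime, and $\mathfrak l$ a prime above it with Frobenius $\tau$. Then $s_{\ell a}\equiv\tau s_a\pmod{\mathfrak l}$. For $b\le d$, equation (4) and the minimality of $d$ give
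$$\ell b\,e_{\ell b}=\sum_{a\mid b}\mu(b/a)(s_{\ell a}-s_a)\equiv\tau s_b-s_b\pmod{\mathfrak l}.$$
So $e_{\ell b}$ is $\mathfrak l$-integral for $b<d$, and $e_{\ell d}$ is not. By (4), $e_k$ is also $\mathfrak l$-integral whenever $\ell\nmid k$. Hence $je_{\ell d}\notin\Gamma_{\ell d}$ for $0<|j|<\ell$. By Chebotarev's density theorem, these $\ell$ form a positive proportion of the primes.

*Case 3: all $\alpha$ are algebraic, and one is not an algebraic integer.* Choose a $p$-adic absolute value, with $|p|=1/p$, for which $R=\max|\alpha|=|\alpha_0|>1$. For $k\in\mathbb Z$ put $s_k^*=\sum_{|\alpha|=R}n_\alpha\alpha^k$. Since $1/|k|\le k$ for $k\ge1$, equation (4) gives
$$|e_k|\le R^k/|k|,\qquad |e_k-s_k^*/k|=o(R^k). \tag{5}$$
On power series with bounded coefficients, define
$$\Lambda(f)=\sum_{l\ge0}f_l\,\frac{s^*_{-l-1}}{l+1}.$$
The weights tend to zero, so $\Lambda$ is continuous under bounded coefficientwise convergence. For a polynomial $F$,
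$$\Lambda(F')=\sum_{|\alpha|=R}n_\alpha\big(F(1/\alpha)-F(0)\big). \tag{6}$$

Suppose the lemma fails for $Q$. Reversing the vectors $y$, we obtain for arbitrarily large $J$ an integer polynomial $C_J=\sum_{j\le J}c_j\zeta^j$, with $c_0\in\{\pm1,\dots,\pm Q\}$, such that
$$\sum_{j\le J}c_je_{k-j}\in\Gamma_{k-J} \tag{7}$$
for a set of $k$ of upper density one.

Fix $J$ and an integer $t\ge1$. Let $P=P_0p^a$, where $P_0$ is the order of the multiplicative group of the residue field, and consider $k\equiv-t\pmod P$.

- If $0\le i<p^a-t$, then $1/|k-i|\le t+i$.
- For each larger $i$, at most $xR^{-i/2}$ integers $k\in(i,x]$ have $1/|k-i|>R^{i/2}$.

For large $a$, the exceptions number less than $x/(2P)$ in total. So arbitrarily large $k\equiv-t\pmod P$ satisfy both (7) and
$$1/|k-i|\le\max(t+i,R^{i/2})\qquad(0\le i<k).$$
For these $k$, by (5), the left side of (7) has absolute value at most $\max(1,R^k\epsilon_J)$, where
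$$\epsilon_J=\sup_{i>J}R^{-i}\max(t+i,R^{i/2}).$$
Divide by $\alpha_0^k$ and let $a,k\to\infty$. Then $k\to-t$ in $\mathbb Z_p$, and $(\alpha/\alpha_0)^k\to(\alpha/\alpha_0)^{-t}$ whenever $|\alpha|=R$. By (5), the quotient tends to $-\alpha_0^t\Lambda(\zeta^{t-1}C_J)$. Thus $|\Lambda(\zeta^{t-1}C_J)|\le\epsilon_J$.

A subsequence of the $C_J$ converges coefficientwise to some $C\in\mathbb Z_p[[\zeta]]$ with $C(0)\ne0$. For each $t$ we have $\epsilon_J\to0$, so $\Lambda$ vanishes on the ideal generated by $C$. By the Weierstrass preparation theorem, this ideal contains a nonzero polynomial $C_*$. By linearity, $\Lambda$ vanishes on all polynomial multiples of $C_*$ over an algebraic closure.

Hermite interpolation provides a polynomial $F$ such that $C_*$ divides $F'$, $F(1/\alpha_0)=1$, and $F$ vanishes at $0$ and at the other points $1/\alpha$. Then (6) gives $0=n_{\alpha_0}$, a contradiction. ∎

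### D. Uniformly random inputs

A *solution* for $Y\in\mathbb T^n$ is a vector $w\in\mathbb R^n$ with $(\nu w)_{<n}\equiv Y\pmod1$. The map $w\mapsto\nu w\bmod1$ is a measure-preserving bijection from $[-\frac12,\frac12)^n$ to $\mathbb T^n$. Its inverse gives the *greedy solution*.

For $W>1/2$, let $c_n^W(\nu,Y)$ be the minimum of $\frac1n\sum\phi(w_j)$ over solutions with all $|w_j|<W$. It is at most $\phi(1/2)$.

For random $Y$, let $\mathrm{disc}_j$ be the supremum over arcs $S$ of $|\mathbb P(Y_j\in S\mid Y_{<j})-|S||$. The Erdős–Turán inequality states that, with an absolute constant $C_1$ and any $Q$,
$$\mathrm{disc}_j\le\frac{C_1}Q+C_1\sum_{k=1}^Q\frac1k\big|\mathbb E[\chi(kY_j)\mid Y_{<j}]\big|. \tag{8}$$
The next lemma is a sequential coupling of the kind used by Marton [12].

**Lemma 3.** *Fix $\nu$. One can couple $Y$ with a uniform $Y'\in\mathbb T^n$ so that $Y'\equiv Y+\nu\xi$ and $|\xi_j|\le\mathrm{disc}_j$. If $\omega$ is the modulus of continuity of $\phi$ on $[-W-1,W+1]$, then*
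$$\mathbb E\,c_n^{W+1}(\nu,Y')\le\mathbb E\,c_n^W(\nu,Y)+\frac1n\sum_j\mathbb E\,\omega(\mathrm{disc}_j).$$
*The same holds with $Y$ and $Y'$ exchanged in the two cost terms.*

*Proof.* Given the past, $Y_j+\sum_{i<j}\nu_{j-i}\xi_i$ has discrepancy $\mathrm{disc}_j$. The quantile coupling, with fresh auxiliary randomness, makes it uniform by a displacement $\xi_j$ of at most that size. Adding or subtracting $\xi$ converts solutions for one vector into solutions for the other. ∎

**Lemma 4.** *For every $\varepsilon>0$ there is $W_0$ such that, for a Haar filter $\nu$ and an independent uniform $Y'$,*
$$\limsup_{n\to\infty}\mathbb E\,c_n^{W_0}(\nu,Y')\le D_S(1)+\varepsilon .$$

*Proof.* Slightly decrease $\beta$ in the definition of $D_S(1)$ and truncate the density. This gives i.i.d. variables $Z_j$ with bounded density such that
$$h(Z_0)>0,\qquad \mathbb E\phi(Z_0)\le D_S(1)+\varepsilon,\qquad |Z_j|<W_0-1 .$$
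Put $X=\nu Z$ and $Y=X\bmod1$, so that $Z$ is a solution for $Y$. Until Step 3, $\nu$ is fixed. By (8), Lemma 3 and bounded convergence, it suffices to prove, for almost every $\nu$ and every integer $k\ne0$, that
$$\mathbb E\big|\mathbb E[\chi(kY_n)\mid Y_{<n}]\big|\to0. \tag{9}$$

*Step 1: $Y$ does not determine $X_0$.* Given $Z_{<j}$, the variables $Y_j,Y_{j+1},\dots$ are known translates of a fresh copy of $Y$. Since $h(Y_{<n})\le0$, the chain rule gives
$$n\,h(Z_0)=h(X_{<n})\le\mathsf H(\lfloor X\rfloor_{<n}\mid Y_{<n})=\sum_{l=1}^n\mathsf H(\lfloor X_0\rfloor\mid Y_{<l}).$$
The summands decrease, so each is at least $h(Z_0)$.

Let $\widetilde X$ be a conditionally independent copy of $X$ given $Y_{<n}$. For $d\in\mathbb Z^L$ and $n\ge L$, put
$$\pi_n(d)=\mathbb P(X_{<L}-\widetilde X_{<L}=d\mid Z).$$
The vector $\lfloor X\rfloor_{<L}$ takes finitely many values. By martingale convergence, $\pi_n(d)$ converges in $L^1$ to some $\pi(d)$. Write $p(\nu,d)=\mathbb E\pi(d)$.

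The entropy bound gives an integer $d_0\ne0$ with $p(\nu,(d_0))>0$. For every $L$, this integer extends to a vector $d\in\mathbb Z^L$ with $p(\nu,d)>0$.

*Step 2: predictability is monotone.* Fix $y\in\mathbb Z^L$, and for $s\le n$ put
$$F_{s,n}=\mathbb E\big[\chi(y\cdot Y_{[n,n+L)})\mid Z_{<s},Y_{<n}\big],\qquad \sigma_n=\mathbb E|F_{0,n}|^2 .$$
By the translation property in Step 1, $|F_{s,n}|$ is independent of $Z_{<s}$ and has the law of $|F_{0,n-s}|$. Also $F_{0,n}=\mathbb E[F_{s,n}\mid Y_{<n}]$. Therefore
$$\mathbb E|F_{s,n}-F_{0,n}|^2=\sigma_{n-s}-\sigma_n. \tag{10}$$
So $\sigma_n$ decreases to a limit $\sigma(\nu,y)$, and (10) tends to zero for fixed $s$.

Approximate $\pi(d)$ in $L^1$ by a function of $Z_{<s}$, and replace $F_{0,n}$ by $F_{s,n}$. Independence then gives
$$\mathbb E\big[|F_{0,n}|^2\pi_n(d)\big]\to\sigma(\nu,y)\,p(\nu,d). \tag{11}$$

*Step 3: perturbing the filter.* Put $y'_l=\sum_jy_{l+j}d_j$, so that $y\cdot(td)_{<L}=y'\cdot t$. Let $n\in A(y')$ with $n\ge L$, and take $\theta$ from Lemma 1 for $y'$.

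By (3), replacing $\nu$ with $\nu^\theta$ leaves $Y_{<n}$ unchanged. It multiplies $F_{L,n}$ by $\psi(X)=\chi(-y\cdot(tX)_{<L})$, which is a function of $Z_{<L}$. Put $\rho_n=\sigma_{n-L}-\sigma_n$. Applying (10) to both filters gives
$$\|F_{0,n}\psi(X)-F^\theta_{0,n}\|_2\le\rho_n(\nu)^{1/2}+\rho_n(\nu^\theta)^{1/2}.$$
Both $F_{0,n}$ and $F_{0,n}^\theta$ are functions of $Y_{<n}$, so the same bound holds with $\widetilde X$ in place of $X$. On the event $X_{<L}-\widetilde X_{<L}=d$, we have $|\psi(X)-\psi(\widetilde X)|\ge1$. Hence
$$\mathbb E\big[|F_{0,n}|^2\pi_n(d)\big]\le8\rho_n(\nu)+8\rho_n(\nu^\theta).$$
The Haar average of the right side is $16\int\rho_n$, which tends to zero. Using (11) and countability, we obtain for almost every $\nu$:
$$\sigma(\nu,y)\,p(\nu,d)=0\quad\text{for all }L,y,d\text{ such that }A(y')\text{ is infinite}. \tag{12}$$

*Step 4: conclusion.* Fix such a $\nu$, an integer $k\ne0$, and $d_0$ from Step 1. Take $J$ from Lemma 2 for $Q=|kd_0|$. Let $L=J+1$, and extend $d_0$ to $d$ with $p(\nu,d)>0$.

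If $y_J=k$, then $y'_J=kd_0$, so $y'$ is thick. By (12), $\sigma(\nu,y)=0$ for every such $y$.

Given $Y_{<n}$, the density of $Y_{[n,n+L)}$ is a mixture of translates of the bounded density of $Y_{<L}$. Its Fourier coefficients are thus dominated by a fixed square-summable sequence. Cauchy–Schwarz and Parseval's identity in the first $J$ coordinates give
$$\mathbb E\big|\mathbb E[\chi(kY_{n+J})\mid Y_{<n+J}]\big|\le\Big(\sum_{y:\,y_J=k}\sigma_n(y)\Big)^{1/2}.$$
The right side tends to zero by dominated convergence. This proves (9). ∎

### E. Worst-case inputs

A *rule* of length $K$ for $\nu$ assigns a possibly random solution $w$ to each $r\in\mathbb T^K$. Its *cost* is $\sup_r\frac1K\mathbb E\sum\phi(w_j)$, and its *amplitude* is $\sup|w_j|$. It is *causal* if $w_j$ depends only on $r_0,\dots,r_j$ and the randomness.

Let $V(\nu)$ be the infimum of the costs of rules of length $K$ and amplitude less than $W$. Define $V^c(\nu)$ in the same way for causal rules.

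If $f$ is an integer series with $f_0=1$, applying a rule for $\nu$ to $f^{-1}r$ gives a rule for $f\nu$. If $\nu'$ is close to $\nu$, the map $w\mapsto(\nu/\nu')w$ gives a rule for $\nu'$ with nearly the same cost and amplitude. Both operations preserve causality. Hence $V$ and $V^c$ are upper semicontinuous functions on $H$.

**Proposition 1.** *For every $\varepsilon>0$ there are $K,W$ such that a Haar filter satisfies*
$$\mathbb EV\le D_S(1)+7\varepsilon,\qquad \mathbb EV^c\le D_U(1)+7\varepsilon .$$

*Proof.* Take $W_0$ from Lemma 4, and let $\omega$ be the modulus of continuity of $\phi$ on $[-W_0-2,W_0+2]$. Choose, in this order:

- $Q$ with $\omega(C_1/Q)\le\varepsilon$, and $J$ from Lemma 2;
- $L>J$ with $J\omega(1)/L\le\varepsilon$ and $\mathbb E\,c_L^{W_0}(\nu,Y')\le D_S(1)+2\varepsilon$;
- $W=W_0+2^L+3$;
- $\eta\in(0,\frac12)$ with $\omega(\eta)+\eta\phi(W)\le\varepsilon$.

Let $\mathcal Y_1\subset\mathcal Y_2\subset\cdots$ be nonempty finite sets exhausting the thick vectors of $\mathbb Z^L$. Fix $\kappa\ge2$, which will tend to infinity in Step 4.

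*Step 1: a hierarchy of blocks.* A level-0 block, or *cell*, has length $K_0=L$. A level-$i$ block consists of a *prefix* of length $a_i\in[K_{i-1},2K_{i-1})$, followed by $R_i=(i+i_0)^2$ blocks of level $i-1$. Call its length $K_i$. With $i_0\ge2/\eta$, the prefixes of all levels occupy a fraction at most $\eta$ of any block. Also $\log K_i=O(i\log i)$.

Each level carries a label $y\in\mathcal Y_\kappa$. A cell receives a *$y$-test* at that level if its starting position, counted from the start of its block of that level, lies in $A(y)$. We claim that finitely many levels can be chosen so that
$$\text{for each }y\in\mathcal Y_\kappa,\text{ all but a fraction }1/\kappa\text{ of the cells receive at least }\kappa\ y\text{-tests}. \tag{13}$$

Treat the labels one after another. Call a cell *deficient* if it has fewer than $\kappa$ tests for the current label $y$. Suppose that more than a fraction $1/\kappa$ of the cells in a level-$(i-1)$ block are deficient.

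For each such cell and each $n\in A(y)\cap[3K_{i-1},R_iK_{i-1})$, exactly one choice of $a_i$ places a copy of that cell at position $n$. Averaging over $a_i$, some choice increases the mean over cells of $\min(\kappa,\text{number of }y\text{-tests})$ by at least
$$\frac{|A(y)\cap[3K_{i-1},R_iK_{i-1})|}{\kappa R_iK_{i-1}}\ge\frac1\kappa\Big(\frac c{\log K_i}-\frac3{R_i}\Big)$$
for large $i$. These increments have a divergent sum, while the mean is at most $\kappa$. So the process stops, which proves (13). Let $K$ be the length of the top block.

*Step 2: the rule.* Given $r$, draw $\xi$ uniformly from $[0,\eta]^K$ and put $Y=r+\nu\xi\bmod1$. We construct a solution $w$ for $Y$ from left to right, and output $w-\xi$.

Once $w_{<n}$ is fixed, the problem on an interval $I$ starting at $n$ is to find a solution for the *effective input*
$$\Big(Y_l-\sum_{j<n}\nu_{l-j}w_j\Big)_{l\in I}. \tag{14}$$

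- On a cell, use a minimizer for $c_L^{W_0+1}$ when bounding $V$, and the greedy solution when bounding $V^c$.
- On a prefix, toss a fresh fair coin $b\in\{0,1\}$. On its first $L$ positions use the greedy solution plus $b\,(1/\nu)_{<L}$, which is again a solution. Continue greedily on the rest.

For reduced $\nu$, the $j$th coefficient of $1/\nu$ has magnitude at most $2^j$. So both rules have amplitude less than $W$, and the second is causal.

Let $\Phi(\nu,r)$ be the expected average of $\phi(w_j)$ over the positions in cells. By the choice of $\eta$, the cost of the rule is at most $\sup_r\Phi(\nu,r)+\varepsilon$.

The function $\Phi(\nu,\cdot)$ is the convolution of a bounded function with a density, so it is continuous. Searching a countable dense set gives a measurable choice $r=r(\nu_{<K})$ within $\varepsilon$ of the supremum. From now on $\nu$ is a Haar filter and $r$ is this input.

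*Step 3: the entropy inequality.* For a level-$i$ block $S$ with effective input $Y^S$, define its deficit
$$\Delta(S)=-h(Y^S\mid\nu_{<K_i})\ge0 .$$
The top block has deficit $K\log(1/\eta)$. For a cell $I$, put
$$B(I,y)=\mathbb E\big|\mathbb E[\chi(y\cdot Y^I)\mid\nu_{<L}]\big|^2 .$$
We claim that if $S$ has level $i\ge1$, label $y$ and sub-blocks $S'$ of level $i-1$, then
$$\Delta(S)\ge\sum_{S'}\Delta(S')+\frac12\sum_{\substack{I\subset S\\ \text{tested at level }i}}B(I,y). \tag{15}$$

Index positions from the start of $S$ and write $Y=Y^S$. Let $b$ be the coin of the prefix of $S$. All coins inside $S$ are independent of $(\nu,Y)$.

Partition $S$ into *segments*, namely its cells and the remaining single positions. For a segment $I$ starting at $n$, let $\mathcal F_n$ be generated by $\nu_{<\max(n,K_{i-1})}$, $Y_{<n}$ and the coins inside $S$ other than $b$. The chain rule for relative entropy gives $\Delta(S)=\sum_IT_I$, where
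$$T_I=\mathbb E\,\mathrm{KL}\Big(\operatorname{law}(\nu_I,Y_I\mid\mathcal F_n)\ \Big\|\ \operatorname{law}(\nu_I\mid\nu_{<\max(n,K_{i-1})})\otimes\mathrm{Leb}\Big).$$
Call the second measure the *reference law*.

Run the construction with both values of $b$. The resulting vectors $w^0_{<n}$ and $w^1_{<n}$ are $\mathcal F_n$-measurable. Let $E^0,E^1$ be the corresponding effective inputs (14) of $I$. Under the reference law, each is uniform and independent of $\nu_I$. Data processing gives
$$T_I\ge-h(E^j\mid\mathcal F_n),\qquad j=0,1. \tag{16}$$

Now let $I$ be a tested cell, so that $n\in A(y)$ and $n\ge K_{i-1}\ge L$. Put $v=(w^1-w^0)_{<n}$. Then
$$E^0-E^1=(\nu v)_I,\qquad \nu v\equiv1\pmod{\zeta^L}.$$
Take $\theta$ from Lemma 1. The reference law is invariant under $\nu\mapsto\nu^\theta$. With $v$ held fixed, (3) shows that this substitution multiplies $\chi(y\cdot(E^1-E^0))$ by the constant $\chi(y\cdot t)\ne1$. That function therefore has reference mean zero.

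Under the reference law, $E^0$ is independent of $E^1-E^0$. So $\chi(y\cdot E^1)$ has reference mean zero conditionally on $E^0$.

Apply data processing to the pair $(E^0,E^1)$, and then the chain rule. Pinsker's inequality gives $\mathrm{KL}(P\|P')\ge\frac12|\int f\,dP-\int f\,dP'|^2$ for $|f|\le1$. Together with Jensen's inequality, this improves (16) to
$$T_I\ge-h(E^0\mid\mathcal F_n)+\tfrac12\mathbb E\big|\mathbb E[\chi(y\cdot E^1)\mid\mathcal F_n]\big|^2 .$$
The same holds with $0$ and $1$ exchanged. Averaging, and using Jensen's inequality again, we obtain for every segment
$$T_I\ge-h(E^b\mid\mathcal F_n,b)+\tfrac12B(I,y)\,\mathbf 1\{I\text{ is a tested cell}\}. \tag{17}$$

Suppose that $I$ lies in the sub-block $S'$ starting at $a$. On $I$, the effective input of $S'$ equals $E^b$ plus $\sum_{a\le j<n}\nu_{l-j}w_j$. Here $l-j<K_{i-1}$, so this translation is determined by $(\mathcal F_n,b)$. The entries of $Y^{S'}$ before $I$ are also determined by $(\mathcal F_n,b)$. Since conditioning reduces entropy,
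$$-h(E^b\mid\mathcal F_n,b)\ge-h\big(Y^{S'}_I\mid Y^{S'}_{[a,n)},\nu_{<K_{i-1}}\big).$$
The right sides sum to $\Delta(S')$ over $I\subset S'$. The terms $T_I$ in the prefix of $S$ are nonnegative. Summing (17) proves (15).

*Step 4: the limit.* Sum (15) over all blocks. There are at least $K/(2L)$ cells. With $C_2=2L\log(1/\eta)$, property (13) gives
$$\operatorname{avg}_I\Delta(I)\le C_2,\qquad \operatorname{avg}_IB(I,y)\le\frac{1+2C_2}\kappa\quad(y\in\mathcal Y_\kappa), \tag{18}$$
where the averages are over cells.

Let $P_\kappa$ be the law of $(\nu_{<L},Y^I)$ for a uniformly chosen cell $I$. Its first marginal $\lambda$ does not depend on $\kappa$. By (18) and convexity,
$$\mathrm{KL}(P_\kappa\|\lambda\otimes\mathrm{Leb})\le C_2 .$$
The densities are therefore uniformly integrable. By the Dunford–Pettis theorem, every subsequence has a further subsequence along which the expectations of all bounded measurable functions converge to those under some law $P$.

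By (18), under $P$ we have $\mathbb E[\chi(y\cdot Y)\mid\nu_{<L}]=0$ for every thick $y\in\mathbb Z^L$. Lemma 2 and uniqueness of Fourier coefficients give
$$\mathbb E[\chi(kY_j)\mid\nu_{<L},Y_{<j}]=0\qquad(J\le j<L,\ 0<|k|\le Q).$$
By (8), conditionally on $\nu_{<L}$, we have $\mathrm{disc}_j\le C_1/Q$ for $j\ge J$.

For the first rule, Lemma 3 now yields
$$\mathbb E_P\,c_L^{W_0+1}\le D_S(1)+2\varepsilon+\omega(C_1/Q)+J\omega(1)/L\le D_S(1)+4\varepsilon .$$
For the second rule, the greedy value $w_j$ is congruent to $Y_j$ translated by a function of $(\nu_{<L},Y_{<j})$. The quantile coupling bounds its average cost under $P$ by
$$D_U(1)+\omega(C_1/Q)+J\omega(1)/L\le D_U(1)+2\varepsilon .$$

Hence, for all large $\kappa$ and both rules, $\mathbb E\Phi(\nu,r(\nu))$ exceeds the respective constant by at most $5\varepsilon$. The two losses of $\varepsilon$ in Step 2 complete the proof. ∎

### F. Proof of Theorem 2

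For every $\nu$ we have $V(\nu)\ge D_S(1)$. Indeed, if every $r$ has a solution of average cost at most $D$, then the set in (2), with $N=K$, has volume at least one. We also have $V^c(\nu)\ge D_U(1)$, by the argument for Theorem 1(b).

Apply Proposition 1 with $\varepsilon^2/14$ in place of $\varepsilon$. By Markov's inequality, the set
$$\mathcal O=\{V<D_S(1)+\varepsilon\}\cap\{V^c<D_U(1)+\varepsilon\}$$
has Haar measure at least $1-\varepsilon$. It is open by upper semicontinuity.

The classes of $g^{-m}$, $m\ge1$, equidistribute in $H$ by Weyl's criterion, because no nontrivial character of $H$ is trivial on $1/g$. Hence $\mathcal M=\{m:g^{-m}\in\mathcal O\}$ has lower density at least $1-\varepsilon$.

Fix $m\in\mathcal M$ and put $\nu=g^{-m}$. Integer outputs $u$ correspond exactly to solutions $w$, through $u=r-\nu w$. On each block of $K$ samples, the problem is to solve for the effective input (14).

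(a) Whatever the effective input, the best solution on a block has average cost at most $D_S(1)+\varepsilon$. Comparison with the greedy solution shows that its entries satisfy $\phi(w_j)\le K\phi(1/2)$. Enlarge $W$, independently of $m$, so that this implies $|w_j|\le W$.

In the original units, we then have $|u[n]|\le1+W\|g^{-m}\|_1$. By (1) and induction over blocks, the unconstrained minimizers lie in $U_M^K$. They are therefore the choices of $\widehat\Psi_K$, which proves (a).

(b) On each block use a causal rule of cost less than $D_U(1)+\varepsilon$ and amplitude less than $W$, with fresh randomness. The outputs lie in $U_M$ by (1). For any fixed input, the average block costs are bounded, and their conditional means given the past are at most $D_U(1)+\varepsilon$. The strong law for bounded martingale differences proves (b).

Finally, fix $\varepsilon_0>0$. Applying (a) and (b) with arbitrarily small $\varepsilon$ shows that the orders with $\gamma_m^{\rm la}>D_S+\varepsilon_0$ or $\gamma_m^{\rm rand}>D_U+\varepsilon_0$ have density zero. A diagonal argument and Theorem 1 give convergence along a set of density one. ∎

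## REFERENCES

[1] M. Osqui, A. Megretski and M. Roozbehani, "One-dimensional optimal analog to digital converter design," arXiv:1005.2212, 2010.

[2] M. Osqui, A. Megretski and M. Roozbehani, "Lower bounds on the performance of analog to digital converters," arXiv:1204.3034, 2012.

[3] M. Osqui and A. Megretski, "Separation of quantization and control in optimal analog to digital converters," arXiv:1207.4967, 2012.

[4] D. E. Quevedo and G. C. Goodwin, "Multistep optimal analog-to-digital conversion," *IEEE Trans. Circuits Syst. I*, vol. 52, 2005.

[5] E. Janssen and A. van Roermund, *Look-Ahead Based Sigma-Delta Modulation*. Springer, 2011.

[6] C. A. Rogers, "Lattice coverings of space," *Mathematika*, vol. 6, 1959.

[7] O. Ordentlich and U. Erez, "Performance analysis and optimal filter design for sigma-delta modulation via duality with DPCM," arXiv:1501.01829, 2015.

[8] O. Shalvi, N. Sommer and M. Feder, "Signal codes," arXiv:0806.4773, 2008.

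[9] R. A. Wannamaker, S. P. Lipshitz, J. Vanderkooy and J. N. Wright, "A theory of nonsubtractive dither," *IEEE Trans. Signal Process.*, vol. 48, 2000.

[10] R. T. Sukhavasi and B. Hassibi, "Linear error correcting codes with anytime reliability," in *Proc. IEEE Int. Symp. Inf. Theory*, 2011.

[11] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[12] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.
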